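# The Latent Dimension of Janossy Pooling on Multisets and Labelled Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling of arity $k$ sums a feature map over the $k$-tuples of an input multiset and passes the result to a decoder. Deep Sets is the case $k=1$, and relation networks are the case $k=2$. For $N$ elements in $\mathbb{R}^D$, a universal Deep Sets model needs a latent dimension of order $ND$. It has been open whether interactions between elements remove this requirement. We prove that they do not. For all $D$ and $k<N$, universal approximation requires latent dimension at least $D(N-k)/(2^{k+1}-2)$, so the optimum is $\Theta(ND)$ for every fixed arity. Below this dimension, there is a continuous target on which no model beats the zero predictor in the uniform norm. When $D=o(N)$, we reduce the loss in $k$ from exponential to quadratic. We also extend the bound to a self-attention layer with few heads. Finally, we show that large arity does help when the elements carry labels: latent dimension $O((N/k)^2)$ suffices once $k\ge C\sqrt{N\log(4ND)}$. In that setting, the exponential factor in our lower bound cannot be removed.

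## 1 Introduction

Point clouds, molecules and the objects in a scene have no preferred order, so models for them should be permutation-invariant. A common design pools features of the input into one vector in $\mathbb{R}^M$ and applies an unconstrained decoder. Deep Sets (Zaheer et al., 2017) pools features of single elements. Relation networks (Santoro et al., 2017) pool features of pairs, and self-attention (Lee et al., 2019) does the same after a normalization. Janossy pooling (Murphy et al., 2019) is the general form, in which each feature depends on $k$ elements.

The latent dimension $M$ limits what these models can express. Wagstaff et al. (2022) proved that Deep Sets on $N$ scalars is a universal approximator exactly when $M\ge N$. They left open the corresponding question for $k\ge2$. Dimension counting does not answer it, because the encoder may depend on the target and need not be injective. For example, when $k=N$ the encoder can output the target itself, and $M=1$ suffices. We determine the order of the required dimension for every fixed $k$.

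**Contributions.** Let $M(N,D,k)$ be the least latent dimension for which arity $k$ is universal on multisets of $N$ elements of $[0,1]^D$.

1. In Section 3, we use repeated elements to obtain lower bounds that lose only a polynomial in $k$. We show that $M(N,D,k)\ge N/(2k)$, and that $M(N,D,k)\ge(1-o(1))\,ND/\binom{k+1}{2}$ when $D=o(N)$.
2. In Section 4, we prove our main result, $M(N,D,k)\ge D(N-k)/(2^{k+1}-2)$. Hence $M(N,D,k)=\Theta(ND)$ for every fixed $k$, uniformly over $D\ge1$ and $N>k$. The bound holds for well-separated elements, position-dependent encoders and discontinuous decoders. A variant covers softmax normalization.
3. In Section 5, we construct universal models of small latent dimension for labelled sets. If $N\ge C\log(4ND)$ for a large enough constant $C$, then arity $\lceil 2N/3\rceil$ and six latent coordinates suffice.

**More on related work.** The closest work is by Syed, Nambiar and Siegel (2026). They obtain the correct order $ND$ for Deep Sets on vectors and the first nontrivial lower bound for $k\ge2$. To our knowledge, that bound is the best previously known, and it grows like $(ND)^{1/k}$ for fixed $k$. We adopt their reduction from Janossy encoders to the larger class of indexed encoders. As we understand their argument, it makes an antipodal collision persist over a finite family of auxiliary configurations. Section 3 follows that strategy with a different family. Section 4 uses a different one.

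Several of our tools are classical. The characteristic class in Section 4 comes from the study of hyperplane equipartitions (Ramos, 1996; Mani-Levitska et al., 2006). Alternating sums over cubes are familiar from multiparty communication (Babai et al., 1992). The use of polynomial multiplication as a nonsingular map goes back to Hopf (1941). The iteration in Section 5 is modelled on proofs of Kolmogorov's (1957) superposition theorem.

**Organization.** Section 2 reviews the model. Sections 3 to 5 state the results and outline the arguments. Complete proofs are in the Appendix.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\mathbb{D}=[0,1]^D$. A multiset of size $N$ is a tuple $x\in\mathbb{D}^N$ up to permutation, and $x_I=(x_i)_{i\in I}$. The Euclidean unit sphere in $\mathbb{R}^{a+1}$ is $S^a$. All other norms, distances and diameters use the maximum norm.

## 2 Review of Janossy Pooling

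**Definition 1.** A *Janossy encoder* of arity $k\le N$ and latent dimension $M$ is a map
$$\Phi(x)=\sum_{i_1,\dots,i_k\in[N]\text{ distinct}}\phi(x_{i_1},\dots,x_{i_k}),$$
where $\phi:\mathbb{D}^k\to\mathbb{R}^M$ is continuous. More generally, a map has *order $k$* if it can be written as
$$\Phi(x)=\sum_{I\subseteq[N],\ |I|\le k}\phi_I(x_I)$$
with every $\phi_I$ continuous.

Maps of order $k$ are the indexed encoders mentioned above. They arise when Janossy pooling is applied to the *labelled set* $\{(i,x_i):i\in[N]\}$.

**Definition 2.** $M(N,D,k)$ is the least $M$ such that every continuous permutation-invariant $f:\mathbb{D}^N\to\mathbb{R}$ is a uniform limit of functions $\rho\circ\Phi$. Here $\Phi$ is a Janossy encoder of arity $k$ and latent dimension $M$, and $\rho:\mathbb{R}^M\to\mathbb{R}$ is continuous. We define $M_{\rm lab}(N,D,k)$ in the same way, using all continuous $f$ and all encoders of order $k$.

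Both $\Phi$ and $\rho$ may depend on the target and on the accuracy.

**Theorem 1** (Amir et al., 2023). *There is a continuous $\phi:\mathbb{R}^D\to\mathbb{R}^{2ND+1}$ such that $x\mapsto\sum_i\phi(x_i)$ is injective on multisets of size $N$.*

By compactness and the Tietze extension theorem, every continuous multiset function on $\mathbb{D}$ factors continuously through this encoder. An encoder of arity $k$ can ignore $k-1$ of its arguments. Therefore
$$M(N,D,k)\le 2ND+1.\tag{1}$$

Our lower bounds use the following targets. Let $A,B\subset\mathbb{D}^N$ be nonempty, disjoint, compact and permutation-invariant, and set
$$f_{A,B}(x)=\frac{\operatorname{dist}(x,B)-\operatorname{dist}(x,A)}{\operatorname{dist}(x,B)+\operatorname{dist}(x,A)}.$$
This function is Lipschitz and permutation-invariant. It takes values in $[-1,1]$, equals $1$ on $A$, and equals $-1$ on $B$. Consequently,
$$\Phi(A)\cap\Phi(B)\neq\emptyset\quad\Longrightarrow\quad\sup_x|f_{A,B}(x)-\rho(\Phi(x))|\ge1\ \text{ for every function }\rho.\tag{2}$$
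The zero predictor already has error $1$. The task is to fix $A$ and $B$ in advance so that every narrow encoder has a collision between them.

## 3 Warmup: A Lower Bound from Repeated Elements

**Theorem 2.** *Let $1\le R<N$ and $s\ge2$ be integers, and put*
$$L=\min\left\{D(N-R),\ \binom{R+s-1}{s-1}\right\}.$$
*There is a Lipschitz permutation-invariant $f:\mathbb{D}^N\to[-1,1]$ such that $\sup|f-\rho\circ\Phi|\ge1$ for every decoder $\rho$ and every Janossy encoder $\Phi$ of arity $k$ and latent dimension*
$$M<L\Big/\binom{k+s-2}{s-1}.$$

In the proof, $R$ elements are copies of $s$ fixed points. The other elements encode a unit vector $u$. The multiplicities of the fixed points select the coordinate of $u$ that the target reads.

The part of the encoder that depends on $u$ is a polynomial of degree at most $k-1$ in the multiplicities. A few equations therefore make $u$ and $-u$ collide for all choices of multiplicities at once. Appendix A gives the details.

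**Corollary 1.** *Let $N\ge2$.*

1. *For every $D$, we have $M(N,D,k)\ge N/(2k)$.*
2. *For every $D$, we have $M(N,D,k)\ge D\big(N-\lceil\sqrt{2ND}\,\rceil\big)/\binom{k+1}{2}$.*
3. *If $D\ge N$, then $M(N,D,k)\ge N^2/(4k(k+1))$.*

Thus a bounded latent dimension requires an arity proportional to $N$. For pairwise pooling on three-dimensional point clouds, the second bound is $(1-o(1))N$.

## 4 A Linear Lower Bound in Every Dimension

Theorem 2 weakens when $D$ is much larger than $N$, and its proof needs repeated elements. The next theorem has neither limitation.

**Theorem 3.** *Let $1\le k<N$ and $D\ge1$. There is a Lipschitz permutation-invariant $f:\mathbb{D}^N\to[-1,1]$ such that $\sup|f-\rho\circ\Phi|\ge1$ for every decoder $\rho$ and every map $\Phi:\mathbb{D}^N\to\mathbb{R}^M$ of order $k$ with*
$$M<\frac{D(N-k)}{2^{k+1}-2}.$$
*The error already occurs on inputs whose elements lie in $N$ fixed disjoint balls, one in each.*

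Since $N-k\ge N/(k+1)$, Theorem 3 and (1) settle the problem for fixed arity.

**Corollary 2.** *For all $D\ge1$ and $N>k$,*
$$\frac{ND}{(k+1)2^{k+1}}\le M(N,D,k)\le 2ND+1.$$

We outline the proof, which is in Appendix B. Split the elements into $k+1$ blocks, each encoding a point of a sphere. Reflecting the blocks independently produces a cube of $2^{k+1}$ inputs. Every term of an order-$k$ encoder misses some block. So the encoder has the same sum over the even vertices of the cube as over the odd vertices.

We choose a family of cubes on which one continuous target equals $1$ at all even vertices and $-1$ at all odd vertices. To do this, we regard $k$ of the blocks as polynomials and store their normalized product in the remaining block.

A topological argument then finds a cube in which reflecting the product block changes the encoder by the same vector at every even vertex. Because the even and odd sums agree, that vector is zero.

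### 4.1 Normalized Self-Attention

A softmax denominator depends on all elements, so a softmax layer need not have order two. To cover it, consider encoders of the form
$$s_i(x)=\sum_{j\in[N]}\psi(x_i,x_j)\in\mathbb{R}^W,\qquad \Phi(x)=\sum_{i,j\in[N]}\phi\big(x_i,x_j,s_i(x)\big)\in\mathbb{R}^M,\tag{3}$$
where $\psi$ and $\phi$ are continuous on the arguments that occur.

This class contains one attention layer with $W$ softmax heads followed by sum pooling, with arbitrary continuous scores and values. In that case $s_i$ lists the denominators for query $i$. The class also contains one message-passing layer of message width $W$, followed by any continuous node update and sum pooling.

**Theorem 4.** *Let $N\ge3$, and let $f$ be the target constructed in Theorem 3 for $k=2$. If $M+2NW<D(N-2)/6$, then $\sup|f-\rho\circ\Phi|\ge1$ for every encoder of the form (3) and every decoder $\rho$.*

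**Remark 1.** With at most $D/24$ heads, universality requires $M\ge D(N-4)/12$. The theorem gives no information once the number of heads reaches $D/12$.

## 5 Large Arity on Labelled Sets

Theorem 3 also bounds $M_{\rm lab}$ from below, but the bound becomes trivial once $k$ exceeds $\log_2(ND)$. For labelled sets, the latent dimension does fall sharply at large arity.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold.*

1. *If $C\sqrt{N\log(4ND)}\le k<N$, then $M_{\rm lab}(N,D,k)\le 8(N/k)^2$. If also $k\ge 2N/3$, then $M_{\rm lab}(N,D,k)\le6$.*
2. *If $D\le 2^{k-2}/(k(k+1))$, then $M_{\rm lab}(k+1,D,k)\le6$.*

**Remark 2.** Theorem 3 gives $M_{\rm lab}(k+1,D,k)>6$ when $D\ge12\cdot2^k$. So the largest $D$ for which six latent coordinates suffice is $2^{k+O(\log k)}$. In particular, the denominator in Theorem 3 cannot be replaced by $O(c^k)$ for any $c<2$.

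The construction rests on an approximation result. Let $t(m)$ be the least degree of a multilinear polynomial $w$ satisfying
$$\Big|w(b)-\prod_{i=1}^m b_i\Big|\le\frac1{4mD}\qquad\text{for all }b\in\{0,1\}^m.\tag{4}$$

**Proposition 1.** *Let $g:\mathbb{D}^m\to\mathbb{R}^p$ be continuous and let $\varepsilon>0$. There is a map $\Theta$ of order $t(m)+1$ such that $\{x:\|g(x)-\Theta(x)\|\ge\varepsilon\}$ is a finite union of disjoint compact sets, each of diameter less than $\varepsilon$.*

The order of $\Theta$ depends on neither $g$ nor $\varepsilon$. Where $\Theta$ is accurate, the decoder can read off $g$. Where it is not, the input lies in one of finitely many small pieces, and two further coordinates can name the piece. Appendix D proves the proposition, and Appendix E applies it recursively.

## 6 Conclusion

For every fixed arity, universal Janossy pooling needs latent dimension $\Theta(ND)$, the same order as Deep Sets. We have not determined the leading constant for $k\ge2$, or the exact order when $k$ grows with $N$. Our new upper bounds use labels, and we do not know whether comparable savings are possible on unlabelled multisets.

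## Appendix A. Proofs of Theorem 2 and Corollary 1

### A.1 Proof of Theorem 2

Choose $N-R$ disjoint closed balls in $\mathbb{D}$, with centres $c_i$ and a common radius $\delta$. Choose distinct points $p_1,\dots,p_s\in\mathbb{D}$ outside these balls. Let $Z$ be the set of nonnegative integer vectors $z=(z_1,\dots,z_s)$ with sum $R$, so that $|Z|=\binom{R+s-1}{s-1}$.

Given $u\in S^{L-1}$, pad it with zeros to obtain $(\bar u_1,\dots,\bar u_{N-R})\in(\mathbb{R}^D)^{N-R}$. For $z\in Z$, let $X(u,z)$ consist of the points $c_i+\delta\bar u_i$ together with $z_a$ copies of $p_a$ for each $a$. This multiset determines $(u,z)$.

Choose distinct $z^1,\dots,z^L\in Z$ and define
$$A=\bigcup_{l\in[L]}\{X(u,z^l):u_l\ge L^{-1/2}\},\qquad B=\bigcup_{l\in[L]}\{X(u,z^l):u_l\le -L^{-1/2}\}.$$
Taken with all orderings, these sets are nonempty, compact, disjoint and permutation-invariant.

Write $\Phi(X(u,z))=\Phi_0(z)+P(u,z)$, where $\Phi_0$ collects the $k$-tuples that use only copies of the points $p_a$. Every other tuple uses at most $k-1$ such copies.

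Group these other tuples by the ball or fixed point that supplies each entry. A group in which $p_a$ appears $j_a$ times has
$$\prod_{a=1}^s z_a(z_a-1)\cdots(z_a-j_a+1)$$
members, and they all contribute the same value of $\phi$. Substitute $z_s=R-\sum_{a<s}z_a$. Then $P(u,\cdot)$ is a polynomial of degree at most $k-1$ in $s-1$ variables, with coefficients in $\mathbb{R}^M$ that depend continuously on $u$.

There are $M\binom{k+s-2}{s-1}\le L-1$ scalar coefficients. The Borsuk–Ulam theorem says that a continuous map $S^{L-1}\to\mathbb{R}^{L-1}$ takes equal values at some pair of antipodes. Hence there is a $u$ with
$$\Phi(X(u,z))=\Phi(X(-u,z))\qquad\text{for all }z\in Z.$$
Some coordinate satisfies $|u_l|\ge L^{-1/2}$. For $z=z^l$, one of the two multisets lies in $A$ and the other lies in $B$. Now apply (2). ∎

### A.2 Proof of Corollary 1

For part 1, take $s=2$ and $R=\lfloor N/2\rfloor$. Then $L\ge N/2$.

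For part 2, take $s=3$ and $R=\lceil\sqrt{2ND}\,\rceil$. The claim is trivial if $R\ge N$. Otherwise $\binom{R+2}{2}\ge ND$, so $L=D(N-R)$.

For part 3, take $s=3$ and $R=\lfloor N/2\rfloor$. Then $L\ge N^2/8$. ∎

## Appendix B. Proof of Theorem 3

Let $M$ be the largest integer below $D(N-k)/(2^{k+1}-2)$. We may assume $M\ge1$. It suffices to treat this $M$, because narrower encoders can be padded with zeros. Put
$$a_i=2^{i-1}M\quad(i\in[k]),\qquad a_0=a_1+\dots+a_k=(2^k-1)M.$$
The group $H=\{\pm1\}^k$ acts on $T=S^{a_1}\times\dots\times S^{a_k}$ by $hu=(h_1u_1,\dots,h_ku_k)$.

### B.1 A topological lemma

The following is the standard computation from the equipartition literature cited in Section 1. We include it for completeness.

**Lemma 1.** *Every continuous map $G:T\to\mathbb{R}^M$ is constant on some orbit of $H$.*

*Proof.* For nonempty $J\subseteq[k]$, let $\chi_J(h)=\prod_{i\in J}h_i$ and
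$$G_J(u)=\sum_{h\in H}\chi_J(h)G(hu).$$
Then $G_J(hu)=\chi_J(h)G_J(u)$. So $(G_J)_{J\ne\emptyset}$ is a section of the bundle
$$\bigoplus_{J\neq\emptyset}\Big(\bigotimes_{i\in J}\gamma_i\Big)^{\oplus M}\quad\text{over}\quad T/H=\mathbb{RP}^{a_1}\times\dots\times\mathbb{RP}^{a_k},$$
where $\gamma_i$ is the tautological line bundle of the $i$-th factor. The top Stiefel–Whitney class of this bundle is
$$\prod_{J\ne\emptyset}\Big(\sum_{i\in J}t_i\Big)^M\ \in\ \mathbb{F}_2[t_1,\dots,t_k]/(t_1^{a_1+1},\dots,t_k^{a_k+1}).$$

Order monomials lexicographically with $t_k>\dots>t_1$. Exactly $2^{i-1}$ sets $J$ have largest element $i$. The leading monomial of the product is therefore $\prod_it_i^{a_i}$, with coefficient one. This monomial survives in the quotient, so the class is nonzero.

A bundle with a nowhere-zero section has zero top Stiefel–Whitney class (Milnor and Stasheff, 1974, §4). Hence all the $G_J$ vanish at some $u$. By Fourier inversion on $H$, the function $h\mapsto G(hu)$ is constant. ∎

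### B.2 The target

Let $n_i=\lfloor a_i/D\rfloor+1$ for $0\le i\le k$, so that $n_iD\ge a_i+1$. Since
$$\sum_{i=0}^k a_i=(2^{k+1}-2)M<D(N-k),$$
we have $\sum_i\lfloor a_i/D\rfloor\le N-k-1$, and so $\sum_in_i\le N$. Partition $[N]$ into blocks $I_0,\dots,I_k$ with $|I_i|\ge n_i$.

Choose $N$ disjoint closed balls in $\mathbb{D}$, with centres $c_1,\dots,c_N$ and a common radius $\delta$. For $v=(v_0,\dots,v_k)\in S^{a_0}\times T$, define $x(v)\in\mathbb{D}^N$ by
$$x(v)_{I_i}=c_{I_i}+\delta\bar v_i,$$
where $\bar v_i$ is $v_i$ padded with zeros to length $D|I_i|$. Element $j$ stays in ball $j$, so $x(v)$ determines $v$ even as an unordered set.

Regard $u_i\in S^{a_i}$ as the coefficient vector of a real polynomial of degree at most $a_i$. The product $u_1\cdots u_k$ is a nonzero polynomial of degree at most $a_0$. Let $q(u)\in S^{a_0}$ be its coefficient vector, scaled to Euclidean length one. The map $q:T\to S^{a_0}$ is continuous and satisfies
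$$q(hu)=h_1\cdots h_k\,q(u).\tag{5}$$

Write $x^\pm(u)=x(\pm q(u),u)$. Let $A$ consist of all permutations of the tuples $x^+(u)$ for $u\in T$, and define $B$ in the same way from $x^-(u)$. These sets are compact. They are disjoint because $q(u)\neq-q(u)$. The target is $f_{A,B}$.

### B.3 The collision

**Lemma 2.** *If $F$ has order $k$, then for every $u\in T$,*
$$\sum_{h\in H}\big[F(x^+(hu))-F(x^-(hu))\big]=0.$$

*Proof.* By (5), the left side equals
$$\sum_{\sigma\in\{\pm1\}^{k+1}}\sigma_0\sigma_1\cdots\sigma_k\;F\big(x(\sigma_0q(u),\sigma_1u_1,\dots,\sigma_ku_k)\big).$$
Each term $\phi_I$ of $F$ has $|I|\le k$, so $I$ misses some block $I_i$. That term does not depend on $\sigma_i$, and it cancels in the sum over $\sigma_i$. ∎

Let $\Phi:\mathbb{D}^N\to\mathbb{R}^M$ have order $k$, and put $G(u)=\Phi(x^+(u))-\Phi(x^-(u))$. By Lemma 1, $G$ is constant on the orbit of some $u$. By Lemma 2, its values on that orbit sum to zero. Hence $G(u)=0$, so $\Phi(A)$ meets $\Phi(B)$. The theorem follows from (2). ∎

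## Appendix C. Proof of Theorem 4

Use the construction of Appendix B with $k=2$. There, Lemma 1 applies to any map whose target dimension is below $D(N-2)/6$. Write $s=(s_1,\dots,s_N)$, and apply the lemma to
$$u\longmapsto\big(\Phi(x^+(u))-\Phi(x^-(u)),\ s(x^+(u)),\ s(x^-(u))\big)\in\mathbb{R}^{M+2NW}.$$
We obtain a point $u$ on whose orbit all three components are constant. The map $s$ has order two, so Lemma 2 shows that the last two constants are equal. Call their common value $s^*$.

On the eight inputs $x^\pm(hu)$, we thus have $\Phi(x)=\sum_{i,j}\phi(x_i,x_j,s_i^*)$. Each summand involves at most two blocks. The proof of Lemma 2 uses only these eight inputs, so its conclusion holds for $\Phi$ at this $u$.

The first constant is therefore zero. This gives $\Phi(x^+(u))=\Phi(x^-(u))$, and (2) applies. ∎

## Appendix D. Proof of Proposition 1

Put $n=mD$ and $Q=\mathbb{D}^m=[0,1]^n$. We write $x[e]$ for the $e$-th scalar coordinate of $x\in Q$. Fix $w$ of degree $t=t(m)$ satisfying (4). The difference in (4) is multilinear, so the same bound holds on all of $[0,1]^m$.

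Call a set $V\subseteq Q$ a *wall* if $V=\bigcup_\nu\partial P_\nu$ for a finite cover of $Q$ by relatively open sets $P_\nu$ of diameter less than $\varepsilon$. Boundaries are taken in $Q$. Walls are compact.

**Lemma 3.** *Let $r:Q\to\mathbb{R}^p$ be continuous, with $\|r\|<\lambda$ on a wall $V$. There are a wall $V'$ and a map $\theta$ of order $t+1$ such that $\|r-\theta\|<(1-\frac1{2n})\lambda$ on $V'$.*

*Proof.* Let $(P_\nu)$ be the cover defining $V$. Choose $\delta>0$ so small that:

- $\|r\|<\lambda$ within distance $\delta$ of $V$;
- $\|r(x)-r(y)\|<\lambda/4$ whenever $\|x-y\|\le2\delta$;
- $\operatorname{diam}P_\nu+2\delta<\varepsilon$ for every $\nu$.

*The new wall.* Cover each closure $\overline{P_\nu}$ by finitely many open axis-parallel boxes in $\mathbb{R}^n$ that meet it and have diameter less than $\delta$. Enlarge the boxes slightly, keeping the diameter bound, so that no two facets in the whole collection lie in the same hyperplane. Let $P'_\nu$ be the union of the boxes for $\nu$, intersected with $Q$. Then $V'=\bigcup_\nu\partial P'_\nu$ is a wall.

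A point of $\partial P'_\nu$ lies outside $\overline{P_\nu}$ and within distance $\delta$ of it. The segment from it to a nearest point of $\overline{P_\nu}$ meets $\partial P_\nu$. So $V'$ lies within distance $\delta$ of $V$, and $\|r\|<\lambda$ on $V'$.

*The correction.* Every point of $V'$ lies on a closed facet of one of the boxes. Let $\mathcal C$ be the set of facets that meet $V'$. For $c\in\mathcal C$, choose $z_c\in c\cap V'$, and let $\{x[e_c]=\ell_c\}$ be the hyperplane containing $c$.

These hyperplanes are distinct. We can therefore choose continuous functions $\tau_c:\mathbb{R}\to[0,1]$ with $\tau_c(\ell_c)=1$, whose supports are disjoint among facets with the same $e_c$. It follows that
$$\sum_{c\in\mathcal C}\tau_c(x[e_c])\le n\qquad\text{for all }x\in Q.\tag{6}$$

For $i\in[m]$, choose a continuous $b_{c,i}:\mathbb{D}\to[0,1]$ that equals $1$ within distance $\delta$ of $(z_c)_i$ and equals $0$ beyond distance $2\delta$. Define
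$$\theta(x)=\frac1n\sum_{c\in\mathcal C}\tau_c(x[e_c])\;w\big(b_{c,1}(x_1),\dots,b_{c,m}(x_m)\big)\;r(z_c).$$
Expanding $w$ into monomials shows that $\theta$ has order $t+1$.

*The error.* Fix $x\in V'$, and put
$$\alpha_c=\frac1n\,\tau_c(x[e_c])\prod_{i=1}^m b_{c,i}(x_i),\qquad\alpha=\sum_c\alpha_c.$$
By (6), $\alpha\le1$. A facet containing $x$ has $\alpha_c=1/n$, so $\alpha\ge1/n$. By (4) and (6),
$$\Big\|\theta(x)-\sum_c\alpha_c\,r(z_c)\Big\|\le\frac{\lambda}{4n}.$$
If $\alpha_c>0$, then $\|x-z_c\|\le2\delta$, and so $\|r(x)-r(z_c)\|<\lambda/4$. Combining these estimates gives
$$\|r(x)-\theta(x)\|<(1-\alpha)\lambda+\frac{\alpha\lambda}4+\frac{\lambda}{4n}\le\Big(1-\frac1{2n}\Big)\lambda.\qquad∎$$

To prove the proposition, start from any wall, with $r=g$ and $\lambda>\sup\|g\|$. Apply Lemma 3 repeatedly, each time to the current residual and the current wall. After finitely many steps, the sum $\Theta$ of the corrections has order $t+1$ and satisfies $\|g-\Theta\|<\varepsilon$ on some wall $\bigcup_\nu\partial P_\nu$.

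The compact set $K=\{\|g-\Theta\|\ge\varepsilon\}$ misses this wall. So each $K\cap P_\nu$ is both open and closed in $K$. Partition $K$ according to the first $P_\nu$ that contains each point. The parts are disjoint and compact, and each has diameter less than $\varepsilon$. ∎

## Appendix E. Proof of Theorem 5

### E.1 Encoding along a chain

Call $I_1\subset\dots\subset I_r\subseteq[N]$ an *admissible chain* if $|I_1|=k$ and
$$t(|I_j|)+1+|I_{j+1}\setminus I_j|\le k\qquad\text{for all }j<r.$$

**Lemma 4.** *Fix an admissible chain, a continuous $g:\mathbb{D}^{I_r}\to\mathbb{R}^p$, and $\varepsilon>0$. There is a map $\Psi:\mathbb{D}^{I_r}\to\mathbb{R}^{p+2(r-1)}$ of order $k$ such that*
$$\Psi(x)=\Psi(y)\quad\Longrightarrow\quad\|x_{I_1}-y_{I_1}\|<\varepsilon\ \text{ or }\ \|g(x)-g(y)\|<\varepsilon.$$

*Proof.* We use induction on $r$, for all $p$, $g$ and $\varepsilon$. For $r=1$, take $\Psi=g$.

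For $r>1$, write $I=I_{r-1}$ and $J=I_r\setminus I$. By uniform continuity, there are a finite continuous partition of unity $(h_a)$ on $\mathbb{D}^J$ and points $\xi_a\in\mathbb{D}^J$ such that
$$\Big\|g(x)-\sum_ah_a(x_J)\,g(x_I,\xi_a)\Big\|<\varepsilon/4\qquad\text{for all }x.$$

Apply Proposition 1, with tolerance $\varepsilon/4$, to the vector-valued map $x_I\mapsto(g(x_I,\xi_a))_a$. We obtain maps $(\Theta_a)_a$ and disjoint compact exceptional pieces $K_1,\dots,K_L\subset\mathbb{D}^I$. Put
$$\tilde g(x)=\sum_ah_a(x_J)\,\Theta_a(x_I).$$
Admissibility ensures that $\tilde g$ has order $k$. Moreover, $\|g(x)-\tilde g(x)\|<\varepsilon/2$ whenever $x_I\notin\bigcup_lK_l$.

Choose disjoint open sets $O_l\supseteq K_l$ of diameter less than $\varepsilon$. Choose continuous $\beta_l:\mathbb{D}^I\to[0,1]$ that equal $1$ on $K_l$ and $0$ outside $O_l$. With distinct Euclidean unit vectors $v_l\in\mathbb{R}^2$, define $E=\sum_l\beta_lv_l$.

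Outside $O_l$, the map $E$ takes values at the origin or on segments $[0,v_{l'}]$ with $l'\neq l$. Hence there is a $\gamma>0$ such that, for every $l$,
$$x_I\in K_l\ \text{ and }\ \|E(x_I)-E(y_I)\|<\gamma\quad\Longrightarrow\quad y_I\in O_l.\tag{7}$$

Apply the induction hypothesis to $E$ with tolerance $\min(\varepsilon,\gamma)$. This gives a map $\Psi'$ of order $k$ with $2+2(r-2)$ coordinates. Let $\Psi(x)=(\tilde g(x),\Psi'(x_I))$.

Suppose that $\Psi(x)=\Psi(y)$ and $\|x_{I_1}-y_{I_1}\|\ge\varepsilon$. The property of $\Psi'$ gives $\|E(x_I)-E(y_I)\|<\gamma$. If $x_I$ or $y_I$ belonged to some $K_l$, then (7) would put both in $O_l$, whose diameter is less than $\varepsilon$. So neither is exceptional. Since $\tilde g(x)=\tilde g(y)$, we conclude that $\|g(x)-g(y)\|<\varepsilon$. ∎

### E.2 The decoder

Suppose every $k$-subset of $[N]$ begins an admissible chain of length at most $r$ that ends at $[N]$. We claim that
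$$M_{\rm lab}(N,D,k)\le\lceil N/k\rceil\,(2r-1).\tag{8}$$

Fix a continuous $f$ and $\eta>0$. Choose $\varepsilon\le\eta$ so that $\|x-y\|<\varepsilon$ implies $|f(x)-f(y)|<\eta$. Cover $[N]$ by $\lceil N/k\rceil$ sets of size $k$. For each of them, apply Lemma 4 to $g=f$ along a chain that starts there. Let $\Phi$ be the concatenation of the resulting maps.

If $\Phi(x)=\Phi(y)$, then either $|f(x)-f(y)|<\varepsilon$, or $x$ and $y$ are within $\varepsilon$ on every set of the cover. In both cases $|f(x)-f(y)|<\eta$. By compactness, there is a $\gamma>0$ such that $\|\Phi(x)-\Phi(y)\|\ge\gamma$ whenever $|f(x)-f(y)|\ge\eta$.

Put $\Lambda=(\max f-\min f)/\gamma$ and
$$\rho(v)=\min_{y\in\mathbb{D}^N}\big[f(y)+\Lambda\|v-\Phi(y)\|\big].$$
This decoder is Lipschitz. At $v=\Phi(x)$, the choice $y=x$ gives $\rho(v)\le f(x)$. Every $y$ with $|f(x)-f(y)|<\eta$ contributes more than $f(x)-\eta$, and every other $y$ contributes at least $\max f$. Thus $\sup|f-\rho\circ\Phi|\le\eta$, which proves (8).

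### E.3 Choice of parameters

For part 1, we use the following result of Buhrman et al. (1999). For $0<\eta\le1/3$, the product of $m$ Boolean variables can be approximated pointwise within $\eta$ by a multilinear polynomial of degree $O(\sqrt{m\log(1/\eta)})$.

If $C$ is large enough, this gives $t(m)+1\le\lfloor k/2\rfloor$ for all $m\le N$. A chain may then add $\lceil k/2\rceil$ indices at each step, so
$$r-1\le\lceil2(N-k)/k\rceil\le 2N/k-1.$$
By (8), $M_{\rm lab}\le(2N/k)(4N/k)=8(N/k)^2$. If $k\ge2N/3$, then $r=2$ and $\lceil N/k\rceil=2$, and (8) gives the bound $6$.

For part 2, start from the identity
$$\prod_{i=1}^kb_i=2^{-k}\sum_{S\subseteq[k]}\ \prod_{i\in S}(2b_i-1).$$
Delete the $k+1$ terms with $|S|\ge k-1$. The error on $\{0,1\}^k$ is at most $(k+1)2^{-k}$, which is at most $1/(4kD)$ by hypothesis. So $t(k)\le k-2$, and every $k$-subset $I_1\subset[k+1]$ gives an admissible chain of length two. Again (8) gives the bound $6$. ∎
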